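# Iteration Complexity of Hamiltonian Monte Carlo with Deterministic Integration Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many iterations idealized Hamiltonian Monte Carlo (HMC) needs when its integration times are fixed in advance. Mitra, Srinivasan, Wang and Wibisono showed that with random integration times, $O(\log(1/\varepsilon))$ iterations reduce the KL divergence by a factor $\varepsilon$ for every smooth strongly log-concave target, whatever its condition number $\kappa$. We prove that every deterministic schedule needs
$$\exp\big(c\sqrt{\log\kappa}\,\big)\,\log(1/\varepsilon)$$
iterations on some such target, and that this is tight up to the value of $c$. The lower bound allows arbitrarily long integration times. For any fixed $\eta>0$, it holds for potentials whose Hessian stays within a factor $1\pm\eta$ of a constant matrix, although $O(\log(\kappa/\varepsilon))$ deterministic iterations suffice for Gaussian targets. The proof builds a convex potential that moves energy between oscillators of different frequencies, so that very little of it is kinetic when the velocity is refreshed.

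## 1 Introduction

Hamiltonian Monte Carlo [DKPR87] samples from a density $\nu\propto e^{-f}$ by following a Hamiltonian flow and periodically redrawing the velocity. The flow conserves relative entropy in phase space, so all dissipation happens at the refreshments. Choosing when to refresh is therefore the main design question for the idealized algorithm. In this paper we ask how many refreshments are needed when their times are deterministic.

We first review what is known when $f$ is $\alpha$-strongly convex and $L$-smooth, with $\kappa=L/\alpha$.

- With a constant integration time, the best worst-case relaxation time is of order $\kappa$ iterations [CV19]. See [Mon24] for entropy bounds with short integration times.
- For Gaussian targets, a deterministic schedule based on Chebyshev polynomials needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations [WW23].
- Random integration times were proposed as a way to avoid resonance [Mac89, BS17]. Mitra, Srinivasan, Wang and Wibisono [MSWW26, Theorem 1] proved that each iteration of randomized HMC contracts the KL divergence by the factor $17/18$, independently of $\kappa$. Bou-Rabee [Bou26] obtained a $\kappa$-free iteration count for a Metropolis-adjusted version from a warm start.

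It is natural to ask how much of the last guarantee survives without randomization. The lower bound of [CV19] uses Gaussian targets, and these are easy once the integration time may vary. Indeed, take $\tau_k=2^{k-1}/\sqrt L$. In an eigendirection of frequency $\omega\in[\sqrt\alpha,\sqrt L]$, the $K$-step kernel is a Gaussian autoregression with correlation
$$\prod_{k=1}^K\cos(\omega\tau_k)=\frac{\sin(2^K\omega/\sqrt L)}{2^K\sin(\omega/\sqrt L)} .$$
Such a kernel contracts the KL divergence by the largest squared correlation, which is at most $4^{1-K}\kappa$. Gaussian targets therefore cannot force more than $O(\log(\kappa/\varepsilon))$ iterations. We know of no earlier lower bound beyond this order for arbitrary schedules.

The corresponding question for gradient descent concerns predetermined stepsizes. There, the silver schedule [AP25] and recent lower bounds [MC26, JH26] separate convex functions from quadratics. For HMC there is a further difficulty: a hard instance must control whole trajectories of a conservative system, each of which may be arbitrarily long.

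### 1.1 Hamiltonian Monte Carlo with a schedule

A *schedule* is a sequence $\tau_1,\dots,\tau_K>0$. It may depend on $\alpha$, $L$ and the desired accuracy. The algorithm draws $x_0\sim\rho_0$, and for $k=1,\dots,K$ does the following.

1. Set $X_0=x_{k-1}$ and draw an independent velocity $Y_0\sim\mathcal N(0,I)$.
2. Solve
$$\dot X_t=Y_t,\qquad \dot Y_t=-\nabla f(X_t) \tag{HF}$$
exactly, and set $x_k=X_{\tau_k}$.

We write $\rho_k$ for the law of $x_k$. The version with $Y_0=0$ is the optimization method called *Hamiltonian descent*.

### 1.2 Our contributions

Our main result is a lower bound for every schedule (Theorem 1). We show that it is tight, up to the constant in the exponent, by analyzing a geometric schedule (Theorem 2).

| Integration times | Targets | Iterations to reduce KL by a factor $\varepsilon$ |
|---|---|---|
| random [MSWW26] | strongly log-concave | $O(\log(1/\varepsilon))$ |
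| deterministic | Gaussian | $O(\log\kappa+\log(1/\varepsilon))$ |
| deterministic (**this paper**) | strongly log-concave | $e^{\Theta(\sqrt{\log\kappa})}\log(1/\varepsilon)$ |

Thus the price of derandomizing [MSWW26] exceeds every power of $\log\kappa$ and is smaller than every power of $\kappa$. It multiplies $\log(1/\varepsilon)$, so it affects the rate of convergence itself. The second theorem of [MSWW26], which assumes only log-concavity, also loses its logarithmic iteration count when derandomized (Corollary 1).

For the lower bound, we first design a trajectory and then find a potential that generates it. This order of construction is familiar from worst-case analysis in optimization [THG17, GTD23]. The new ingredients are a chain of oscillators with an almost conserved weighted amplitude, and a way to realize time-dependent control of that chain by a fixed convex potential. The upper bound combines a variant of the Wasserstein inequalities in [MSWW26, LL26] with a comparison between short HMC steps and Langevin dynamics.

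## 2 Background

**Notation.** We use Euclidean norms for vectors and operator norms for matrices. The standard Gaussian law is $\gamma$, and the quadratic Wasserstein distance is $\mathsf W_2$. Potentials have Lipschitz gradients, and those of sampling targets are $C^2$. Initial distributions have positive densities and finite second moments. We set $F(\rho)=\mathsf{KL}(\rho\,\|\,\nu)$.

**Functional inequalities.** The target satisfies *Talagrand's inequality* with constant $\alpha$ if $\frac\alpha2\mathsf W_2^2(\rho,\nu)\le F(\rho)$ for all $\rho$. This holds when $f$ is $\alpha$-strongly convex.

**Entropy along the flow.** Let $P_t$ be the kernel of one iteration with integration time $t$, and suppose $F(\rho)<\infty$. The flow preserves $\nu\otimes\gamma$, so the chain rule gives
$$\ell_t(\rho):=F(\rho)-F(\rho P_t)=\mathbb E\,\mathsf{KL}\big(\mathrm{Law}(Y_t\mid X_t)\,\|\,\gamma\big).$$
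This quantity is continuous in $t$ [MSWW26, Lemmas 2 and 9]. The conditional mean $m_t(x)=\mathbb E[Y_t\mid X_t=x]$ satisfies $\mathbb E\|m_t(X_t)\|^2\le2\ell_t$, and it is the velocity field in the continuity equation for $\rho P_t$. By [AGS08, Theorem 8.3.1],
$$\mathsf W_2(\rho P_s,\rho P_t)\le\int_s^t\sqrt{2\ell_r(\rho)}\,dr\qquad(s\le t). \tag{1}$$

**Extension of functions.** We use a theorem of Wells [Wel73] and Le Gruyer [LeG09]; see also [ALM18]. Suppose $\varphi:E\to\mathbb R$ and $u:E\to\mathbb R^d$ are given on a set $E\subseteq\mathbb R^d$, and that for all $x,y\in E$,
$$\varphi(y)\le\varphi(x)+\tfrac12\langle u(x)+u(y),y-x\rangle+\tfrac M4\|x-y\|^2-\tfrac1{4M}\|u(x)-u(y)\|^2 .$$
Then there is $\Phi:\mathbb R^d\to\mathbb R$ with $M$-Lipschitz gradient such that $\Phi=\varphi$ and $\nabla\Phi=u$ on $E$. The hypothesis holds with $M=7M'$ whenever, for all $x,y\in E$,
$$\|u(y)-u(x)\|\le M'\|y-x\|,\qquad|\varphi(y)-\varphi(x)-\langle u(x),y-x\rangle|\le M'\|y-x\|^2. \tag{2}$$

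## 3 Main iteration complexity results

### 3.1 A lower bound for every schedule

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<\eta\le1/4$, let $\kappa=L/\alpha$ be sufficiently large in terms of $\eta$, and set*
$$K_*=\exp\big(c\eta\sqrt{\log\kappa}\,\big).$$
*For every schedule $\tau_1,\dots,\tau_K$ and every $E_0>0$, there are a dimension $d$, a positive diagonal matrix $H$, a potential $f\in C^\infty(\mathbb R^d)$ and an initial distribution $\rho_0$ such that*
$$\alpha I\preceq(1-\eta)H\preceq\nabla^2f(x)\preceq(1+\eta)H\preceq LI\qquad\text{for all }x,$$
*and*
$$\mathsf{KL}(\rho_0\,\|\,\nu)\le E_0,\qquad \mathsf{KL}(\rho_K\,\|\,\nu)\ge\tfrac12\,e^{-K/K_*}E_0 .$$

We prove Theorem 1 in Section 3.4.1. The proof also makes the Lipschitz constant of $\nabla^2f$ as small as desired, so Hessian regularity does not remove the obstruction.

For a log-concave target with bounded initial KL divergence and Wasserstein distance, randomized HMC reaches error $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations [MSWW26, Theorem 2]. No deterministic schedule achieves even a power of this bound.

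**Corollary 1.** *Let $\varepsilon$ be sufficiently small. Suppose a schedule guarantees $\mathsf{KL}(\rho_K\,\|\,\nu)\le\varepsilon$ whenever $f$ is convex and $1$-smooth, $\mathsf{KL}(\rho_0\,\|\,\nu)\le1$, and $\mathsf W_2(\rho_0,\nu)\le1$. Then $K\ge\exp(c'\sqrt{\log(1/\varepsilon)})$ for an absolute constant $c'>0$.*

*Proof.* Apply Theorem 1 with $\eta=1/4$, $L=1$, $\alpha=8\varepsilon$ and $E_0=4\varepsilon$. Talagrand's inequality gives $\mathsf W_2(\rho_0,\nu)\le1$. Reaching error $\varepsilon$ then requires $K\ge K_*\log2$. ∎

### 3.2 Tightness of the lower bound

**Theorem 2.** *Let $f$ be convex and $L$-smooth. Suppose $\nu$ satisfies Talagrand's inequality with constant $\alpha$, where $\kappa=L/\alpha\ge e$. Set*
$$n=\lceil\sqrt{\log\kappa}\,\rceil,\qquad r=(2\sqrt\kappa)^{1/n},\qquad B=222\cdot6^nr^2 .$$
*Run HMC by cycling through the times $r^j/(2\sqrt L)$, $j=0,\dots,n-1$. If $\mathsf{KL}(\rho_0\,\|\,\nu)<\infty$, then for every $m\ge1$,*
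$$\mathsf{KL}(\rho_{mn}\,\|\,\nu)\le(1+1/B)^{-m}\,\mathsf{KL}(\rho_0\,\|\,\nu).$$

We prove Theorem 2 in Section 3.4.2. Let $K_{\det}(\kappa,\varepsilon)$ be the least length of a schedule that takes KL divergence at most $1$ to KL divergence at most $\varepsilon$, in every dimension and for every $\alpha$-strongly convex, $L$-smooth potential.

**Corollary 2.** *There are absolute constants $c',C',\kappa_0>0$ such that for $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/4$,*
$$e^{c'\sqrt{\log\kappa}}\log(1/\varepsilon)\ \le\ K_{\det}(\kappa,\varepsilon)\ \le\ C'e^{3\sqrt{\log\kappa}}\log(1/\varepsilon).$$

*Proof.* Theorem 1 with $\eta=1/4$ gives $K_{\det}\ge K_*\log\frac1{2\varepsilon}\ge\frac12K_*\log\frac1\varepsilon$. Theorem 2 gives $K_{\det}\le n\lceil(B+1)\log\frac1\varepsilon\rceil$. Now use $r^2\le4e^{\sqrt{\log\kappa}}$ and $1+\log6<3$. ∎

### 3.3 Proof technique: moving energy between time scales

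#### 3.3.1 A controlled chain of oscillators

Fix $0<\delta\le1/10$. Throughout, the integer $J$ is assumed sufficiently large in terms of $\delta$ alone. Define
$$\theta=(1+\delta^2)^{-J/2},\qquad\omega_j=\theta^{-3(J-j)}\quad(0\le j\le J),\qquad\Omega=\mathrm{diag}(\omega_0,\dots,\omega_J),$$
$$\Gamma=\omega_0,\qquad\sigma=\Gamma^{-5},\qquad\Lambda=\Gamma^{30}.$$
Thus $\theta$ is small, oscillator $0$ is the fastest, and $\omega_J=1$.

For $a,v\in\mathbb R^{J+1}$ and $z\in\mathbb R^2$, consider the system
$$\dot a=\Omega v,\qquad\dot v=-\Omega\,(a+W(t)^\top z),\qquad\dot z=W(t)\,\Omega v. \tag{3}$$
The *control* $W$ is a matrix with two rows $w_1,w_2$. It exchanges energy between the oscillators and the two storage variables in $z$. The system is skew-symmetric, so it conserves $\|a\|^2+\|v\|^2+\|z\|^2$.

One iteration starts from $(a,v,z)=(b,0,0)$, runs for time $\tau$, and returns $b^+=a(\tau)$. In particular, $\|b^+\|\le\|b\|$.

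The variable $z_1$ will carry energy between oscillators. The variable $z_2$ will keep different parts of the trajectory apart. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes outside $[\sigma,\Gamma^{-2}]$, equals $1$ on $[2\sigma,\Gamma^{-2}/2]$, and satisfies $|\dot\chi|\le\Gamma^6$ and $|\ddot\chi|\le\Gamma^{11}$.

Call an iteration *short* if $\tau<\theta/\Gamma$, and *long* otherwise. In a short iteration, the only *admissible* control is $W=0$. In a long iteration, $W$ is admissible if:

- **(A1)** $W$ is smooth, vanishes outside $[\sigma,\tau-\sigma]$, and satisfies $\|W\|\le\delta$, $\|\dot W\|\le\Gamma^6$ and $\|\ddot W\|\le\Gamma^{11}$;
- **(A2)** $w_2=-\delta\chi\, b/\|b\|$, and $w_1=0$ on $[0,\Gamma^{-2}]$.

Write $b_{<j}=(b_0,\dots,b_{j-1})$. Define a unit vector $p$ and a weighted amplitude $S$ by
$$p_0=\theta,\qquad p_j=\delta\|p_{<j}\|\quad(j\ge1),\qquad S(b)=\sum_{j=0}^Jp_j|b_j|.$$
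Then $S$ is $1$-Lipschitz, $S(b)\le\|b\|$, $S(p)=1$, and $p_J\ge\delta/2$.

The control is designed to preserve $S$. During one iteration, the slow oscillators barely move, and the fast ones can be emptied into $z_1$ and later refilled. At most one oscillator $j$ is neither fast nor slow. Coupling it to $z_1$ conserves $z_1\pm\delta a_j$, which is the combination that $S$ measures. Only oscillator $0$ has no faster oscillator to help it, and its weight is just $\theta$.

**Lemma 1.** *For every $\tau>0$ and $b\ne0$ there is an admissible control such that:*

1. *$S(b^+)\ge S(b)-2\theta\|b\|$;*
2. *if $\tau<\theta$, then $|b^+_J|\ge(1-\theta^2)|b_J|$;*
3. *if $\tau\ge\theta$, then $|b_J^+|\ge\theta^3\|b\|$ and $S(b^+)\ge\delta\|b\|/2$.*

**Lemma 2.** *Given any schedule, start from $b^0=p$ and use the controls of Lemma 1 to generate $b^1,\dots,b^K$. These vectors are nonzero, and $\|b^K\|\ge e^{-K\sqrt\theta}$.*

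We prove both lemmas in Appendix A.

#### 3.3.2 Realizing the control by a convex potential

The next lemma removes the time dependence. We represent $z$ as the amplitude of a very fast motion along a high-dimensional helix. The resulting curve does not return close to the points where a force is needed, so the force can be made a function of position.

**Lemma 3.** *There is an absolute constant $C_0\ge3$ with the following property. In the setting of Lemma 2, there are a dimension $d$, a diagonal matrix $\widehat\Omega$ with diagonal entries in $[1,2\Lambda]$, and a function $\Phi:\mathbb R^d\to\mathbb R$ with $C_0\delta$-Lipschitz gradient, such that Hamiltonian descent on*
$$f(x)=\tfrac12\|\widehat\Omega x\|^2+\Phi(\widehat\Omega x) \tag{4}$$
*with the given schedule has a run $x_0,\dots,x_K$ satisfying*
$$\|\widehat\Omega x_0\|=1,\qquad\|\widehat\Omega x_K\|\ge\|b^K\|,\qquad\nabla\Phi(\widehat\Omega x_0)=\nabla\Phi(\widehat\Omega x_K)=0 .$$

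We prove Lemma 3 in Appendix B.

#### 3.3.3 Entropy at a given time scale

For the upper bound, we measure how much entropy can be removed at time scale $\tau$ by
$$\Delta_\tau(\rho)=\sup_\mu\Big\{F(\rho)-F(\mu)-\frac{\mathsf W_2^2(\rho,\mu)}{4\tau^2}\Big\}.$$
Call $\rho$ *regular* if $\rho/\nu$ is $C^1$, has bounded gradient, and is bounded above and away from zero. Each $P_t$ preserves regularity [MSWW26, Lemma 12 and the proof of Lemma 13].

In the next two lemmas, $f$ is convex and $L$-smooth, and $\rho$ is regular.

**Lemma 4.** *For all $\tau,T>0$, we have $\Delta_T(\rho P_\tau)\le6\Delta_\tau(\rho)+2(T/\tau)^2\,\ell_\tau(\rho)$.*

**Lemma 5.** *If $\tau=1/(2\sqrt L)$, then $\Delta_\tau(\rho)\le110\,\ell_\tau(\rho)$.*

We prove them in Appendix C. Lemma 4 says that an almost lossless iteration can pass to a much longer time scale while $\Delta$ grows by only a constant factor. The geometric growth of the weights $p_j$ is the same phenomenon in the lower bound.

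### 3.4 Proofs of the main results

#### 3.4.1 Proof of Theorem 1

**Step 1: Parameters.** Replacing $f(x)$ by $f(sx)$ multiplies the Hessian by $s^2$. If the integration times are divided by $s$, the chain is unchanged up to dilation. We may therefore assume $\alpha=3/4$.

Take $\delta=\eta/C_0$ and $J=\lfloor\sqrt{\log\kappa}/(10\delta)\rfloor$. For large $\kappa$,
$$\Lambda^2=(1+\delta^2)^{90J^2}\le\kappa^{9/10},\qquad2\sqrt\theta\le2e^{-J\delta^2/8}\le e^{-\delta\sqrt{\log\kappa}/100}.$$
With $c=1/(100C_0)$, the second inequality reads $2\sqrt\theta\le1/K_*$.

**Step 2: Hamiltonian descent.** Apply Lemmas 2 and 3. The function $g(q)=\frac12\|q\|^2+\Phi(q)$ is $(1-\eta)$-strongly convex and $(1+\eta)$-smooth. Hence
$$\frac{\|\nabla g(q)\|^2}{2(1+\eta)}\le g(q)-\min g\le\frac{\|\nabla g(q)\|^2}{2(1-\eta)} .$$
At $q=\widehat\Omega x_0$ and $q=\widehat\Omega x_K$ we have $\nabla g(q)=q$. Since $(1-\eta)/(1+\eta)\ge3/5$,
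$$f(x_K)-\min f>\tfrac12e^{-K/K_*}\big(f(x_0)-\min f\big)>0. \tag{5}$$

Convolve $\Phi$ with a symmetric smooth mollifier. As its radius tends to zero, the function and its gradient converge uniformly, and the gradient remains $\eta$-Lipschitz. By Grönwall's inequality, the run from $x_0$ converges too. We may thus assume that (5) holds with $f$ smooth and with bounded third derivatives.

The Hessian bounds hold with $H=\widehat\Omega^2$, because $1-\eta\ge\alpha$ and $4(1+\eta)\Lambda^2\le5\kappa^{9/10}\le L$. Subtract a constant so that $\min f=0$.

**Step 3: Sampling.** For large $\beta$, use the potential $\beta f(x/\sqrt\beta)$. It has the same Hessian bounds, and its third derivatives are $O(\beta^{-1/2})$. In the coordinate $x/\sqrt\beta$, the target is $\nu\propto e^{-\beta f}$, and HMC follows the flow of $f$ with velocities drawn from $\mathcal N(0,I/\beta)$. We work in this coordinate.

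Let $\mu=\mathcal N(x_0,I/\beta)$. The quadratic upper and lower bounds on $f$ give $F(\mu)=\beta f(x_0)+O(1)$ as $\beta\to\infty$. By continuity of the flow, the $K$-th iterate started from $\mu$ converges in probability to the point $x_K$ in (5). For large $\beta$, set
$$\rho_0=(1-s)\nu+s\mu,\qquad s=E_0/F(\mu).$$
Convexity of the KL divergence gives $F(\rho_0)\le E_0$.

Choose $0<h<h'<f(x_K)$, and let $U=\{f>h'\}$. Then $\rho_K(U)\ge s(1-o(1))$. Also $\nu(U)=O(\beta^{d/2}e^{-\beta h'})$. The variational formula for relative entropy, applied to $\beta h\mathbf 1_U$, yields
$$F(\rho_K)\ge\beta h\,\rho_K(U)-\log\big(1+e^{\beta h}\nu(U)\big)\ge\frac{h}{f(x_0)}E_0-o(1).$$
Take $h$ close to $f(x_K)$, and then take $\beta$ large. The theorem follows from the strict inequality (5). ∎

#### 3.4.2 Proof of Theorem 2

Suppose first that $\rho_0$ is regular, and consider one cycle. Put $s_j=r^j/(2\sqrt L)$, so that $\rho_{j+1}=\rho_jP_{s_j}$ for $j<n$ and $s_n=1/\sqrt\alpha$. Lemmas 5 and 4 give
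$$\Delta_{s_0}(\rho_0)\le110\,\big(F(\rho_0)-F(\rho_1)\big),$$
$$\Delta_{s_{j+1}}(\rho_{j+1})\le6\Delta_{s_j}(\rho_j)+2r^2\big(F(\rho_j)-F(\rho_{j+1})\big).$$
All the entropy differences are nonnegative, so
$$\Delta_{s_n}(\rho_n)\le111\cdot6^nr^2\big(F(\rho_0)-F(\rho_n)\big).$$
Choosing $\mu=\nu$ and using Talagrand's inequality gives $\Delta_{s_n}(\rho_n)\ge F(\rho_n)/2$. Therefore $F(\rho_n)\le B\,(F(\rho_0)-F(\rho_n))$. Iterating proves the claim for regular $\rho_0$.

A general $\rho_0$ of finite entropy is a $\mathsf W_2$-limit of regular laws whose entropies converge to $F(\rho_0)$ [MSWW26, Lemma 18]. The kernels $P_t$ preserve weak convergence, and $F$ is lower semicontinuous. The bound therefore passes to the limit. ∎

## 4 Connections to Hamiltonian flow for optimization

Inequality (5) is a lower bound for optimization in its own right.

**Corollary 3.** *For $\eta$, $\kappa$ and $K_*$ as in Theorem 1, and for every schedule, there are a smooth $f$ satisfying the same Hessian bounds and a nonoptimal $x_0$ such that Hamiltonian descent obeys*
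$$f(x_K)-\min f\ge\tfrac12e^{-K/K_*}\big(f(x_0)-\min f\big).$$

Two modifications of Hamiltonian descent are relevant here. Fu and Wibisono [FW25] randomize the integration time. Wang et al. [WSF+26] keep it deterministic and restart from a weighted average of the trajectory. With integration time $2/\sqrt\alpha$, the averaging method contracts the objective by a fixed factor in every iteration [MSWW26, Section 4]. Corollary 3 shows that no predetermined schedule gives endpoint restarts this iteration count, even up to a power of $\log\kappa$.

## 5 Discussion

We have shown that removing the randomness from the integration times multiplies the worst-case number of HMC iterations by $e^{\Theta(\sqrt{\log\kappa})}$. Gaussian targets do not reveal this cost, although it appears under any fixed relative perturbation of a constant Hessian.

The lower bound counts iterations, or equivalently velocity refreshments. It is not a lower bound on total integration time. The hard target, its dimension and the initial law depend on the schedule. The initial law has bounded KL divergence, but it is not a warm start in the sense of a bounded density ratio. Rules that choose the integration time by observing the trajectory are not covered.

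We have not determined the best constant in the exponent, or the smallest dimension in which the lower bound holds.

## Appendix A. Construction of the controls

### A.1 Proof of Lemma 1

By linearity, assume $\|b\|=1$. In a short iteration, $b_i^+=b_i\cos(\omega_i\tau)$ with $\omega_i\tau<\theta$, and the claims follow. For a long iteration, let
$$j=\max\{i:\omega_i\tau\ge\theta\}.$$
Thus $j=J$ exactly when $\tau\ge\theta$. In Steps 1–4 we set $w_2=0$ and construct a piecewise constant $w_1$. Step 5 makes the control admissible.

**Step 1: Emptying one oscillator.** Suppose $w_1=we_i$, where $e_i$ is a coordinate vector and $w\in[-\delta,\delta]$ is constant. Then $z_1-wa_i$ is conserved, while $a_i+wz_1$ oscillates with frequency $\omega_i\sqrt{1+w^2}$. The other oscillators move freely.

Start with $v_i=0$. After half a period, $v_i=0$ again, and $(a_i,z_1)$ has been reflected across the line $a_i+wz_1=0$. Follow this by half a period with $w=0$. The two reflections compose to a rotation. As $w$ varies, its angle takes every value of absolute value at most $2\arctan\delta$, and $2\arctan\delta\ge\delta$.

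Hence $\lceil\pi/\delta\rceil$ such pairs produce any rotation. In particular, in time at most $2\pi\lceil\pi/\delta\rceil/\omega_i$ we can send
$$(a_i,v_i,z_1)=(a_i,0,z_1)\quad\text{to}\quad\big(0,0,\sqrt{a_i^2+z_1^2}\,\big).$$

**Step 2: The control.** If $j=0$, take $w_1=0$. Otherwise, put
$$A=2\pi(1+\lceil\pi/\delta\rceil),\qquad t_-=A/\omega_{j-1}=A\theta^3/\omega_j\le\tau/8 .$$
Let $t_+=\tau-t_-$. When $j=J$, we also allow the second choice $t_+=\tau-t_--\theta/2$. The control has three phases and vanishes at other times.

- *Emptying, on $[0,t_-]$.* For $i=0,\dots,j-1$, apply Step 1 starting at time $2\pi/\omega_i$, when $(a_i,v_i)=(b_i,0)$. The operation ends by time $A/\omega_i<2\pi/\omega_{i+1}$, so these operations do not overlap. At time $t_-$ we have $a_{<j}=v_{<j}=0$ and $z_1=\|b_{<j}\|$.

- *Coupling, on $[t_-,t_+]$.* Choose $s\in\{-1,1\}$ with $sb_j=|b_j|$, and set $w_1=-s\delta e_j$. This conserves $z_1+s\delta a_j$.

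- *Refilling, on $[\tau-t_-,\tau]$.* Let $\hat p=p_{<j}/\|p_{<j}\|$, and run the emptying control for $\hat p$ backwards in time. System (3) is invariant under time reversal combined with $v\mapsto-v$. By linearity, this phase sends $(a_{<j},v_{<j},z_1)=(0,0,\zeta)$ to $(\zeta\hat p,0,0)$, where $\zeta=z_1(t_+)$.

**Step 3: The weighted amplitude.** Suppose $j\ge1$. Since $|\dot a_j|\le\omega_j$, the conservation law gives
$$\zeta+s\delta a_j(\tau)\ge\|b_{<j}\|+\delta|b_j|-\delta\omega_j(t_-+\tau-t_+)\ge\|b_{<j}\|+\delta|b_j|-\theta .$$
Using $p_j=\delta\|p_{<j}\|$ and then Cauchy–Schwarz,
$$\begin{aligned}\sum_{i\le j}p_i|a_i(\tau)|&=\|p_{<j}\|\big(|\zeta|+\delta|a_j(\tau)|\big)\\&\ge\|p_{<j}\|\big(\|b_{<j}\|+\delta|b_j|\big)-\theta\ \ge\ \sum_{i\le j}p_i|b_i|-\theta .\end{aligned} \tag{6}$$
For $j=0$, the inequality between the first and last expressions holds because $p_0=\theta$.

Each oscillator $i>j$ is free and has $\omega_i\tau<\theta$. We conclude that $S(a(\tau))\ge S(b)-\theta-\theta^2$. When $j=J$, inequality (6) also gives $S(a(\tau))\ge\delta/\sqrt{1+\delta^2}-\theta$.

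**Step 4: The slowest oscillator.** Let $j=J$. We claim that one of the two choices of $t_+$ gives $|a_J(\tau)|\ge2\theta^3$.

We may assume the first choice gives $|a_J(\tau)|\le\theta$. For that choice, $|a_J|\le2\theta$ on the interval $I=[\tau-t_--\theta/2,\ \tau-t_-]$. The conservation law then gives $z_1\ge\delta-\delta t_--2\delta\theta\ge\delta/2$ on $I$.

The difference $y$ between the two trajectories of $a_J$ has zero initial data and solves $\ddot y+y=s\delta z_1\mathbf 1_I$. Therefore
$$|y(\tau)|=\delta\int_I\sin(\tau-t)\,z_1(t)\,dt\ge\frac{\delta^2\theta^2}{32}\ge4\theta^3,$$
which proves the claim. We use a choice with this property.

**Step 5: Admissibility.** The function $w_1$ is supported in $[2\pi/\Gamma,\tau-2\pi/\Gamma]$ and has $O_\delta(J)$ jumps. Convolve it with a standard mollifier of radius $\Gamma^{-2}$, and set $w_2=-\delta\chi b$. The two rows have disjoint supports, and (A1)–(A2) hold.

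These changes have norm $O_\delta(J\Gamma^{-2})$ in $L^1(dt)$. The propagators of (3) are orthogonal. By Duhamel's formula, the final state therefore changes by $O_\delta(J/\Gamma)$, which is at most $\theta^3$. Together with Steps 3 and 4, this proves claims 1 and 3.

Finally, if $\tau<\theta$, then $w_1$ has no $J$-th component. Thus $\ddot a_J+a_J=\delta\chi z_2b_J$, with $|z_2|\le1$. It follows that $|a_J(\tau)-b_J\cos\tau|\le\delta\tau^2|b_J|/2$, which proves claim 2. ∎

### A.2 Proof of Lemma 2

Claims 2 and 3 of Lemma 1 show that the last coordinate of $b^k$ never vanishes.

Divide the schedule into blocks by cutting after each iteration with $\tau_k\ge\theta$. By claim 3 and the choice $b^0=p$, the initial vector $b$ of each block satisfies
$$S(b)\ge\delta\|b\|/2,\qquad|b_J|\ge\theta^3\|b\|.$$
Suppose the block has $l$ iterations and ends at $b'$. Norms do not increase, so claim 1 gives
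$$S(b')\ge(1-4\theta l/\delta)\,S(b). \tag{7}$$
We also have
$$S(b')\ge\tfrac\delta2(1-\theta^2)^l|b_J|\ge\tfrac\delta2\theta^3(1-\theta^2)^l\,S(b). \tag{8}$$
If every iteration in the block has $\tau_k<\theta$, this follows from claim 2 and $p_J\ge\delta/2$. Otherwise, use claim 2 before the last iteration and claim 3 in the last iteration.

For $l\le\theta^{-3/4}$, inequality (7) gives $S(b')\ge e^{-8\theta l/\delta}S(b)$. For $l>\theta^{-3/4}$, we use (8) and note that $l\sqrt\theta>\theta^{-1/4}$ is much larger than $\log(2/(\delta\theta^3))$. Since $\theta$ is small in terms of $\delta$, both cases give
$$S(b')\ge e^{-l\sqrt\theta}S(b).$$
Multiplying over the blocks yields $\|b^K\|\ge S(b^K)\ge e^{-K\sqrt\theta}$. ∎

## Appendix B. Construction of the potential

This appendix proves Lemma 3. Here $c,C>0$ denote absolute constants that may change from line to line. In particular, they do not depend on $\delta$.

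### B.1 The beginning of a long iteration

**Lemma 6.** *Consider a long iteration with an admissible control and $\|b\|=1$. Put $G=\|\Omega b\|^2\in[1,\Gamma^2]$.*

- *(a) On $[0,\Gamma^{-2}]$, we have $Gt/2\le-\frac d{dt}\|a\|\le2Gt$ and $\|\dot z\|\le2\delta Gt$. Every arc of $a$ in this interval has length at most twice the distance between its endpoints.*
- *(b) For $t\ge3\sigma$, we have $\|z(t)\|\ge\Gamma^{-11}$. For $t\ge4\sigma$, we have $\|a(t)\|\le\|a(4\sigma)\|$.*
- *(c) Throughout the iteration, $\|\dot a\|\le\Gamma$, and the first three derivatives of $z$ have norm at most $\Gamma^{13}$.*

*Proof.* On $[0,\Gamma^{-2}]$, we have $z_1=0$ and $a_i=b_ig_i$, where
$$\ddot g_i=-\omega_i^2(g_i-\delta\chi z_2),\qquad g_i(0)=1,\qquad\dot g_i(0)=0 .$$
Since $|\delta\chi z_2|\le1/10$, Duhamel's formula gives $|g_i-1|\le\Gamma^{-2}$. Integrating the equation gives
$$0.8\,\omega_i^2t\le-\dot g_i\le1.2\,\omega_i^2t .$$
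Substitute this into
$$\tfrac d{dt}\|a\|=\frac{\sum_ib_i^2g_i\dot g_i}{\|a\|},\qquad\dot z_2=-\delta\chi\sum_ib_i^2\dot g_i .$$
We obtain the derivative bounds in (a), and also $\dot z_2\ge\delta\chi Gt/2$. An arc between times $s<t$ has length at most $1.2\|\Omega^2b\|\int_s^tr\,dr$. Its endpoints are at distance at least $0.8\|\Omega^2b\|\int_s^tr\,dr$. This proves (a).

The variable $z_2$ is nondecreasing, and it is constant after time $\Gamma^{-2}$. Integrating its derivative gives
$$z_2(3\sigma)\ge\delta\sigma^2\ge\Gamma^{-11},\qquad z_2(\Gamma^{-2})\ge\delta G\Gamma^{-4}/20 .$$
For $t\ge\Gamma^{-2}$, conservation of the norm and $G\ge1$ now imply
$$\|a(t)\|\le1-\frac{\delta^2G\Gamma^{-8}}{800}\le1-16G\sigma^2\le\|a(4\sigma)\|.$$
For $4\sigma\le t\le\Gamma^{-2}$, use (a). This proves (b).

Part (c) follows by differentiating (3). The state has norm $1$, and the coefficient matrix and its first two derivatives have norms at most $2\Gamma$, $\Gamma^7$ and $\Gamma^{12}$. ∎

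### B.2 The trajectory and its force

Put $T_k=\tau_1+\dots+\tau_k$ and concatenate the controlled iterations. The path $a$ is continuous on $[0,T_K]$, while $v$ and $z$ restart from zero in each iteration.

Let $\lambda_n=\Lambda(1+n/N)$ for $n=1,\dots,N$. For large $N$,
$$\frac1N\sum_{n=1}^N\sin^2(\lambda_nx)\ge\frac1{25}\min\{1,\Lambda^2x^2\}\qquad(|x|\le T_K). \tag{9}$$
For $\Lambda|x|\le1$, this holds term by term. For $y=\Lambda|x|\ge1$, the averages converge uniformly on compact sets to
$$\frac12-\frac{\cos(3y)\sin y}{2y}\ge\frac{1-\sin1}2>\frac1{25}.$$

For each $k$, introduce coordinates $h^k=(h^k_1,\dots,h^k_N)\in(\mathbb C^2)^N$, viewed as a real Euclidean space. They are zero before iteration $k$. During iteration $k$, set
$$h_n^k(t)=\frac{e^{\mathrm i\lambda_nt}}{\sqrt{2N}}\,z(t).$$
Afterwards, $h^k_n$ moves as a free oscillator of frequency $\lambda_n$, with its velocity reset to zero at the start of each iteration. It therefore remains a real multiple of $h_n^k(T_k)$.

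Consequently, $h^k_n(s)\in e^{\mathrm i\lambda_n\bar s}\,\mathbb R^2$ for every $s$, where $\bar s$ is the point of $[T_{k-1},T_k]$ nearest to $s$. Measuring the distance to this real subspace and using (9), we get, for $t$ in iteration $k$,
$$\|h^k(t)-h^k(s)\|\ge\tfrac18\|z(t)\|\min\{1,\Lambda|t-\bar s|\}. \tag{10}$$

Let $q=(a,h^1,\dots,h^K)$. Let $\widehat\Omega$ act as $\Omega$ on $a$ and as $\lambda_n$ on each $h_n^k$. The curve $q$ is continuous and starts each iteration with zero velocity. During iteration $k$ it solves
$$\ddot q=-\widehat\Omega^2(q+u), \tag{11}$$
where the only nonzero components of $u$ are
$$u_a=W^\top z,\qquad u_{h_n^k}=-\frac{e^{\mathrm i\lambda_nt}}{\sqrt{2N}}\Big(\frac{\ddot z}{\lambda_n^2}+\frac{2\mathrm i\dot z}{\lambda_n}\Big).$$
We compute
$$\langle u_a,\dot a\rangle=\langle z,\dot z\rangle,\qquad\sum_n\langle u_{h_n^k},\dot h^k_n\rangle=-\langle z,\dot z\rangle-\frac{\langle\dot z,\ddot z\rangle}{2N}\sum_n\lambda_n^{-2}.$$
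Therefore
$$\varphi(t):=-\frac{\|\dot z(t)\|^2}{4N}\sum_n\lambda_n^{-2}\qquad\text{satisfies}\qquad\dot\varphi=\langle u,\dot q\rangle . \tag{12}$$

Call a time *active* if it lies in a long iteration, at distance at least $\sigma$ from both ends. At all other times, $u=0$ and $\varphi=0$.

### B.3 Proof of Lemma 3

For $s,t\in[0,T_K]$, write $D=\|q(s)-q(t)\|$. We will prove
$$\|u(s)-u(t)\|\le C\delta D,\qquad|\varphi(s)-\varphi(t)-\langle u(t),q(s)-q(t)\rangle|\le C\delta D^2. \tag{13}$$
Given the first inequality, it suffices to prove the second for one ordering of $s$ and $t$. We may thus assume that $t$ is active, say in iteration $k$.

The inequalities are homogeneous, so rescale the whole curve to have $\|b^{k-1}\|=1$. Measure time from the start of iteration $k$. With $G=\|\Omega b^{k-1}\|^2$, define
$$R(r)=\|z(r)\|+G\sigma/\Lambda\qquad(0\le r\le\tau_k).$$

**Step 1: Size of the force.** We claim that
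$$\|z^{(m)}(r)\|\le8\delta\Lambda^mR(r)\qquad(m=1,2,3).$$
For $m=2,3$, use Lemma 6(c) and $\Lambda^2R\ge\Gamma^{25}$. For $m=1$ and $r\le3\sigma$, use Lemma 6(a). For $m=1$ and $r\ge3\sigma$, Lemma 6(b) gives $\Lambda R\ge\Gamma^{19}$, and Lemma 6(c) applies.

The formulas for $u$ and $\varphi$, together with (A1), now give
$$\|u\|\le C\delta R,\qquad|\varphi|\le C\delta R^2,\qquad\|\dot u\|\le C\delta\Lambda R,\qquad\|\dot h^k\|\le C\Lambda R. \tag{14}$$
Moreover, $|\dot R|\le\Lambda R$ almost everywhere. Hence $R(r)\le3R(t)$ when $|r-t|\le1/\Lambda$.

**Step 2: Separation.** We claim that for every $s$,
$$D\ge cR(t)\min\{1,\Lambda|s-t|\}. \tag{15}$$
Since $t$ is active and $\sigma\ge1/\Lambda$, inequality (10) gives this bound with $\|z(t)\|$ in place of $R(t)$. If $t\ge3\sigma$, then $\|z(t)\|\ge\Gamma^{-11}\ge G\sigma/\Lambda$, and we are done.

Let $t\in[\sigma,3\sigma]$. It remains to show that $D\ge cG\sigma\min\{1/\Lambda,|s-t|\}$. There are three cases.

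*Case 1: $0\le s\le4\sigma$.* Lemma 6(a) gives $D\ge G|s^2-t^2|/4\ge G\sigma|s-t|/4$.

*Case 2: $s>4\sigma$, possibly in a later iteration.* Lemma 6(b) and conservation of the norm in (3) give $\|a(s)\|\le\|a(4\sigma)\|$. Thus $D\ge\|a(t)\|-\|a(4\sigma)\|\ge G\sigma^2$.

*Case 3: $s$ lies in an earlier iteration $l$.* Here
$$\|b^{l-1}\|\ge\|b^l\|\ge1,\qquad\|a(t)\|\le1-G\sigma^2/4 .$$
If iteration $l$ is short, or if $s$ is within $3\sigma$ of its start, then $\|a(s)\|\ge\|b^l\|$. This gives $D\ge G\sigma^2/4$.

Otherwise, let $x$ be the time remaining in iteration $l$ at time $s$. Apply Lemma 6(b) and (10) in that iteration to obtain
$$D\ge\tfrac18\Gamma^{-11}\|b^{l-1}\|\min\{1,\Lambda x\}.$$
If $x\ge1/\Lambda$, this exceeds $G\sigma/\Lambda$. If $x<1/\Lambda$, it implies $\|a(s)-b^l\|\le\Gamma x\|b^{l-1}\|\le D$. In that case
$$2D\ge\|b^l-a(t)\|\ge G\sigma^2/4 .$$
This proves (15).

**Step 3: Distant times.** Suppose $|s-t|\ge1/\Lambda$. By (14) and (15),
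$$\|u(t)\|\le C\delta D,\qquad|\varphi(t)|\le C\delta D^2 .$$
These bounds do not depend on the normalization. They also hold at $s$: by the same argument if $s$ is active, and trivially otherwise. This proves (13).

**Step 4: Nearby times.** Suppose $|s-t|<1/\Lambda$, so both times lie in iteration $k$. For $r$ between them, (14) and (15) give
$$\|u(r)-u(t)\|\le C\delta\Lambda R(t)|s-t|\le C\delta D .$$
This includes the first inequality in (13). By (12), the remainder in the second inequality equals
$$\int_t^s\langle u(r)-u(t),\dot q(r)\rangle\,dr .$$
Only the coordinates $a$ and $h^k$ contribute, so it suffices to show that their arcs have length at most $CD$. For $h^k$, this follows from (14) and (15). For $a$ with $t\le3\sigma$, it follows from Lemma 6(a). For $a$ with $t\ge3\sigma$, the length is at most $\Gamma|s-t|\le\Lambda R(t)|s-t|\le CD$. This completes the proof of (13).

**Step 5: Extension.** By (13), $u$ and $\varphi$ are well-defined functions on the image of $q$, and they satisfy (2) with $M'=C\delta$. The extension theorem gives $\Phi$ with $C_0\delta$-Lipschitz gradient and $\nabla\Phi(q(t))=u(t)$.

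By (11), the curve $x=\widehat\Omega^{-1}q$ solves $\ddot x=-\nabla f(x)$ for the potential (4), starting from rest in each iteration. Solutions are unique, so this curve is a run of Hamiltonian descent. Finally, in the original normalization, $q(0)=(p,0)$, $\|q(T_K)\|\ge\|b^K\|$, and $u(0)=u(T_K)=0$. ∎

## Appendix C. Entropy estimates for the upper bound

### C.1 Proof of Lemma 4

Write $\rho_t=\rho P_t$ and $\ell_t=\ell_t(\rho)$. Fix $\mu$ with finite second moment and $F(\mu)<\infty$, and put $D(t)=\frac12\mathsf W_2^2(\rho_t,\mu)$.

**Step 1: A second-order inequality.** We show that for $t>0$,
$$\limsup_{h\to0}\frac{D(t+h)+D(t-h)-2D(t)}{h^2}\le Q(t):=3\ell_t-F(\rho)+F(\mu). \tag{16}$$
For $\mu=\nu$, this is [MSWW26, Lemmas 15 and 16]. Li and Lu [LL26, (1.26)] obtain it in distributional form for general $\mu$, under different regularity assumptions. We follow the former proof.

Let $\pi_x$ be the law of $Y_t$ given $X_t=x$, with mean $m_t(x)$ and covariance $\Sigma_t(x)$. For regular $\rho$, [MSWW26, Lemmas 12–14] give the following on bounded time intervals.

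- The ratio $\rho_t/\nu$ is bounded above and away from zero.
- The fields $\rho_t,m_t,\Sigma_t$ are $C^1$, and $m_t,\Sigma_t$ are bounded.
- The field $A_t=-\nabla f-\nabla\cdot(\rho_t\Sigma_t)/\rho_t$ grows at most linearly.
- The flow $\Xi_t$ of $m_t$ pushes $\rho$ to $\rho_t$. Its first and centered second difference quotients converge in $L^2(\rho)$ to $m_t\circ\Xi_t$ and $A_t\circ\Xi_t$.

Let $\mathcal T$ be the Brenier map from $\rho_t$ to $\mu$. Coupling $\Xi_{t\pm h}$ with $\mathcal T\circ\Xi_t$ bounds the left side of (16) by
$$\int\big(\|m_t\|^2+\langle x-\mathcal T,A_t\rangle\big)\,d\rho_t .$$
Insert a nonnegative smooth cutoff at radius $R$, and integrate the covariance term by parts. The term containing the gradient of the cutoff is $O(1/R)$. The singular part of the distributional derivative of $\mathcal T$ is positive semidefinite, so dropping it gives an upper bound. The cutoff then multiplies
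$$\|m_t\|^2+\mathrm{Tr}\big((I-\nabla\mathcal T)\Sigma_t\big)+\langle\mathcal T-x,\nabla f\rangle, \tag{17}$$
where $\nabla\mathcal T$ is the almost-everywhere derivative.

The Monge–Ampère identity $\rho_t=\mu(\mathcal T)\det\nabla\mathcal T$ shows that $\nabla\mathcal T$ is positive definite almost everywhere. Since $\mathsf{KL}(\pi_x\,\|\,\mathcal N(m_t,(\nabla\mathcal T)^{-1}))\ge0$, the first two terms of (17) sum to at most
$$2\,\mathsf{KL}(\pi_x\,\|\,\gamma)-\log\det\nabla\mathcal T .$$
By convexity, the last term is at most $f(\mathcal T)-f(x)$. Hence (17) is at most
$$2\,\mathsf{KL}(\pi_x\,\|\,\gamma)-\log\frac{\rho_t}\nu(x)+\log\frac\mu\nu(\mathcal T(x)).$$
This function is $\rho_t$-integrable, with integral $2\ell_t-F(\rho_t)+F(\mu)=Q(t)$. Letting $R\to\infty$ proves (16).

**Step 2: The endpoint.** The functions $D$ and $Q$ are continuous. By (16), the function
$$D(t)-\int_0^t(t-s)Q(s)\,ds$$
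has nonpositive upper symmetric second derivative, so it is concave. Its right derivative at $0$ vanishes, by (1) and $\ell_0=0$. It is therefore nonincreasing.

Take left difference quotients at $\tau$, and bound those of $D$ from below using (1). We obtain
$$-\mathsf W_2(\rho_\tau,\mu)\sqrt{2\ell_\tau}\le\int_0^\tau Q(t)\,dt .$$
With $\bar\ell=\max_{0\le t\le\tau}\ell_t$, this gives
$$\begin{aligned}F(\rho_\tau)-F(\mu)\le F(\rho)-F(\mu)&\le3\bar\ell+\frac{\mathsf W_2(\rho_\tau,\mu)\sqrt{2\ell_\tau}}\tau\\&\le3\bar\ell+\frac{\mathsf W_2^2(\rho_\tau,\mu)}{4T^2}+\frac{2T^2}{\tau^2}\ell_\tau .\end{aligned} \tag{18}$$

**Step 3: Bounding $\bar\ell$.** Use $\rho_t$ as a competitor in the definition of $\Delta_\tau(\rho)$. By (1), $\ell_t\le\Delta_\tau(\rho)+\bar\ell/2$ for $t\le\tau$. Thus $\bar\ell\le2\Delta_\tau(\rho)$. Substitute this into (18) and take the supremum over $\mu$. ∎

### C.2 Proof of Lemma 5

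Write $P=P_\tau$ and $\ell=\ell_\tau$. We use the following facts for log-concave $\nu$ [AGS08, Sections 2.4, 4.3 and 11.2]. The functional $F$ is geodesically convex, so its slope satisfies
$$|\partial F|(\rho):=\limsup_{\mu\to\rho}\frac{(F(\rho)-F(\mu))_+}{\mathsf W_2(\rho,\mu)}=\sup_{\mu\ne\rho}\frac{(F(\rho)-F(\mu))_+}{\mathsf W_2(\rho,\mu)}. \tag{19}$$
Its gradient flow $\rho^s$ from $\rho$ is the law of overdamped Langevin dynamics, and has these properties.

- The curve is continuous at $s=0$ and locally Lipschitz for $s>0$. Also, $F(\rho^s)\to F(\rho)$ as $s\downarrow0$.
- The slope $g(s)=|\partial F|(\rho^s)$ is finite and nonincreasing for $s>0$.
- For almost every $s$, the metric speed is $g(s)$ and $\frac d{ds}F(\rho^s)=-g(s)^2$.
- For every $\mu$, we have $F(\rho^s)\le F(\mu)+\mathsf W_2^2(\rho,\mu)/(2s)$.

The last property gives
$$\Delta_\tau(\rho)\le F(\rho)-F(\rho^{2\tau^2}). \tag{20}$$

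**Step 1: Two trajectories.** The position difference $\xi$ of two solutions of (HF) satisfies $\|\ddot\xi\|\le L\|\xi\|$. Suppose $\dot\xi(0)=0$ or $\dot\xi(0)=-\xi(0)/\tau$. Since $L\tau^2/2=1/8$, integrating twice gives
$$\sup_{0\le t\le\tau}\|\xi(t)\|\le\tfrac87\|\xi(0)\|,\qquad\|\xi(\tau)-\xi(0)-\tau\dot\xi(0)\|\le\tfrac17\|\xi(0)\|. \tag{21}$$
In particular, $P$ is $\frac87$-Lipschitz for $\mathsf W_2$.

**Step 2: The slope after one iteration.** For any $\rho$ with finite second moment, entropy and slope, we claim that
$$|\partial F|(\rho P)\le\tfrac17|\partial F|(\rho)+\sqrt{2\ell(\rho)}/\tau. \tag{22}$$
This is related to the Fisher information estimates in [Mon24]. We prove it by a velocity shift, a device used in couplings of HMC [BEZ20].

Let $(X,Y)$ be the endpoint of the flow from $\rho\otimes\gamma$. Given $\mu$ with $F(\mu)<\infty$, couple $X'\sim\mu$ optimally with $X$, conditionally independently of $Y$ given $X$. Put
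$$w=\mathsf W_2(\rho P,\mu),\qquad Y'=Y+(X'-X)/\tau .$$
Translating a law with mean $m$ by a vector $y$ increases its divergence from $\gamma$ by $\langle m,y\rangle+\|y\|^2/2$. The chain rule and convexity therefore give
$$\begin{aligned}\mathsf{KL}\big(\mathrm{Law}(X',Y')\,\|\,\nu\otimes\gamma\big)&\le F(\mu)+\mathbb E\,\mathsf{KL}\big(\mathrm{Law}(Y'\mid X,X')\,\|\,\gamma\big)\\&\le F(\mu)+\ell(\rho)+\frac{w\sqrt{2\ell(\rho)}}\tau+\frac{w^2}{2\tau^2}.\end{aligned}$$

Flow $(X',Y')$ backwards for time $\tau$, and let $\mu'$ be the law of the resulting position. By invariance and data processing, $F(\mu')$ obeys the same upper bound. By (21), $\mathsf W_2(\rho,\mu')\le w/7$. Using $F(\rho P)=F(\rho)-\ell(\rho)$ and (19), we obtain
$$F(\rho P)-F(\mu)\le\frac w7|\partial F|(\rho)+\frac{w\sqrt{2\ell(\rho)}}\tau+\frac{w^2}{2\tau^2}.$$
Dividing by $w$ and letting $\mu\to\rho P$ proves (22).

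**Step 3: Comparison with Langevin dynamics.** Set $h(s)=\ell(\rho^s)=F(\rho^s)-F(\rho^sP)\ge0$. By (19), (22) and Step 1, the function $F(\rho^sP)$ is locally Lipschitz for $s>0$. For almost every $s$,
$$h'\le-g^2+\frac87g\Big(\frac g7+\frac{\sqrt{2h}}\tau\Big)\le-\frac{g^2}2+\frac{2h}{\tau^2},$$
where the last step uses $xy\le x^2/3+3y^2/4$.

Multiply by $e^{-2s/\tau^2}$ and integrate from $s_0>0$ to $2\tau^2$. This gives
$$F(\rho^{s_0})-F(\rho^{2\tau^2})\le2e^4h(s_0).$$
Since $F(\rho^{s_0})\to F(\rho)$ and $F$ is lower semicontinuous, $\limsup_{s_0\downarrow0}h(s_0)\le\ell(\rho)$. The lemma follows from (20) and $2e^4<110$. ∎
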